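# A sample–time trade-off for learning states prepared with few fermionic non-Gaussian gates, assuming strong local pseudorandom generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele and Herasymenko showed that a state of $n$ fermionic modes prepared by Gaussian operations and $t$ local non-Gaussian gates can be learned with $\mathrm{poly}(n,2^t)$ copies and time. If time is unlimited, $\mathrm{poly}(n,t)$ copies suffice. We show that these two guarantees cannot be combined, assuming that Goldreich's pseudorandom generator has near-exponential security against quantum circuits. Under this assumption, every learner using $\mathrm{poly}(n,t)$ copies, or even $\mathrm{poly}(n)\,2^{t^{o(1)}}$ copies, needs time $2^{t^{2-o(1)}}$. The exponent $2$ is optimal: at constant accuracy, $\mathrm{poly}(n,t)$ single-copy measurements and time $\mathrm{poly}(n)+2^{O(t^2\log t)}$ suffice. The lower bound rests on an unconditional construction. Any table of $K$ bits can be queried coherently and exactly with $O(\sqrt K\log^2K)$ non-Gaussian gates, which is optimal up to logarithmic factors. Under the same assumption, testing whether a state can be prepared with $t$ non-Gaussian gates takes time $2^{t^{2-o(1)}}$, however many copies are available.

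## Introduction

Quantum state tomography consumes two resources: copies of the unknown state, and the time needed to process them. Both are polynomial for matrix product states, stabilizer states and fermionic Gaussian states [1–3]. For larger classes the two costs can separate. Copies come from an experiment, so it is important to know when they can be replaced by computation.

We study this question for *$t$-doped Gaussian states*, the outputs of free-fermion (matchgate) circuits containing $t$ local interacting gates, such as SWAP gates. Mele and Herasymenko [4] proved that one Gaussian unitary compresses such a state into $O(t)$ modes. Their algorithm finds this unitary and performs full tomography on those modes, using $\mathrm{poly}(n,2^t)$ copies and time. They showed that the time is essentially optimal under a hardness assumption for RingLWE.

The number of copies looks far from optimal. As noted in [4], general methods for states of bounded gate complexity [5] need only $\mathrm{poly}(n,t)$ copies, but run in time exponential in $n$. This leads to our question:

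> *Can $t$-doped Gaussian states be learned from $\mathrm{poly}(n,t)$ copies in time $\mathrm{poly}(n,2^t)$?*

We answer negatively, assuming near-exponential quantum security of Goldreich's generator [6], and we determine the cost of sample efficiency. At constant accuracy, the dependence on $t$ is as follows.

| Copies | Sufficient time | Necessary time (conditional) |
|---|---|---|
| $\mathrm{poly}(n,2^t)$ | $2^{O(t)}$ [4] | $2^{\tilde\Omega(t)}$ [4] |
| $\mathrm{poly}(n,t)$ | $2^{O(t^2\log t)}$ (Theorem 3) | $2^{t^{2-o(1)}}$ (Theorem 2) |

The lower bound in the second row is superpolynomial in the dimension of the compressed Hilbert space. It arises because the Gaussian layers of a compressed circuit still contain about $t^2$ parameters. We show that these parameters can store a key of nearly $t^2$ bits, which the circuit can read in superposition. The reading mechanism uses a register filled with fermions, whose phase measures the *unnormalized* trace of a single-particle Hamiltonian.

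Square-root table lookup is known for Clifford+$T$ circuits [7], in line with classical results on multiplicative complexity [8]. Those constructions store the table in CNOT gates, which are free in that setting but non-Gaussian in ours. For fermions, the closest work is by Wei, Liu and Liu [9], who found the optimal non-Gaussian cost of general state preparation and unitary synthesis. Their unitary construction gives every basis state its own mode, so its cost for a table is linear in the table size. We need the square-root cost for a coherent query, which state preparation alone does not supply.

Earlier hardness arguments for doped states [4, 10] allow any number of copies, and so cannot go beyond $2^{O(t)}$. To our knowledge, Theorem 2 is the first bound past that scale. It is a worst-case statement, consistent with recent efficient learners for structured non-Gaussian families [11]. Our reduction uses the binary phase states of [12]. Sample–time trade-offs in classical learning go back to [13], and local generators have been used for hardness of learning and for pseudorandom functions in [14, 15]. The recursion in our pseudorandom function is a variant of the Goldreich–Goldwasser–Micali tree [16].

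The main text gives the statements and the ideas. Complete proofs are in the Supplementary Material.

### Preliminaries

We identify $n$ modes with $n$ qubits by the Jordan–Wigner map and write $\gamma_1,\dots,\gamma_{2n}$ for the Majorana operators. A unitary is *Gaussian* if it acts on them by a real orthogonal matrix. Following [4], a state is *$(t,\kappa)$-doped* if it equals
$$G_tW_t\cdots G_1W_1G_0|0^n\rangle,$$
where each $G_i$ is Gaussian and each $W_i$ is a unitary in the algebra generated by at most $\kappa$ Majorana operators. Throughout, $\kappa$ is constant and logarithms have base two.

Our constructions use only the non-Gaussian gate $\mathrm{CZ}=e^{i\pi\hat n_1\hat n_2}$, where $\hat n_j$ is the occupation of mode $j$. It has $\kappa=4$ and equals SWAP up to a Gaussian gate. A *logical qubit* is a pair of adjacent modes holding exactly one fermion.

An *$\varepsilon$-learner* receives copies of $|\psi\rangle$, which it may measure jointly. With probability at least $2/3$, it outputs a classical description of a state within trace distance $\varepsilon$ of $|\psi\rangle$. *Time* means quantum circuit size, counting two-qubit gates and input qubits. It includes the cost of preparing the hypothesis from its description. For the output format of [4], this adds only $\mathrm{poly}(n,2^t)$.

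### Table lookup with few non-Gaussian gates

Our first result needs no assumption.

**Theorem 1 (Square-root table lookup).** *For every $f:\{0,1\}^b\to\{0,1\}$ there is a circuit of Gaussian unitaries and $O(b^22^{b/2})$ CZ gates, on $b$ logical qubits and $O(2^{b/2})$ auxiliary modes, that exactly implements*
$$|x\rangle|\mathrm{vac}\rangle\mapsto(-1)^{f(x)}|x\rangle|\mathrm{vac}\rangle .$$
*Conversely, all but an $o(1)$ fraction of functions $f$ require $\Omega(2^{b/2}/\sqrt b)$ non-Gaussian $\kappa$-local gates, with any number of auxiliary modes.*

*Proof sketch.* Let $d=2^{b/2}$ and index the real $d\times d$ Pauli matrices $M_x$ by the addresses $x$. We encode $f(x)$ in an angle $\theta_x=\operatorname{Tr}(HM_x)$. A suitable choice of signs for the angles makes $\|H\|$ constant.

We then run a Hamiltonian simulation algorithm for $B_x=(HM_x+M_x^TH^T)/2$ in the *single-particle* space. Its operations involving $H$ are Gaussian, and each use of $M_x$ costs $O(bd)$ CZ gates. A register of $d$ filled modes acquires approximately the phase $\det e^{iB_x}=e^{i\theta_x}$. A fixed-point argument and amplitude amplification remove the error. $\square$

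### Time complexity lower bound

Fix a predicate $P:\{0,1\}^k\to\{0,1\}$. Goldreich's generator applies $P$ to random $k$-tuples of the bits of a seed. We assume its security only for constant $k$, uniformly random tuples and an arbitrarily small polynomial stretch.

**Assumption $\mathsf G(a)$, for $0<a<1$.** *There are $k\ge2$, $P$ and $\tau\in(0,1]$ such that the following holds for all large $m$. Let $z\in\{0,1\}^m$ be uniform. For $e\le m^{1+\tau}$, let $S_e$ be independent uniform $k$-tuples of distinct elements of $[m]$. Then quantum circuits of size $2^{m^a}$ have advantage at most $m^{-\tau}$ in distinguishing $(S_e,P(z_{S_e}))_e$ from the same tuples labelled by independent uniform bits.*

By *near-exponential security* we mean that $\mathsf G(a)$ holds for every $a<1$, where $P$ and $\tau$ may depend on $a$. For suitable predicates, the attacks we know of take time $2^{m^{1-O(\tau)}}$. See [17] for attacks, and [18] for lower bounds against linear, algebraic and sum-of-squares methods.

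**Theorem 2 (Time lower bound with few copies).** *Assume $\mathsf G(a)$ and fix $\varepsilon<1$. For every $\eta>0$ there is $c>0$ such that the following holds for all large $t$ and all $n\ge t$. Every $\varepsilon$-learner for $(t,4)$-doped states on $n$ modes that uses at most $2^{t^c}$ copies takes time greater than $2^{t^{2a-\eta}}$.*

Take $n=t$. If $\mathsf G(a)$ holds for a single $a>1/2$, then every learner running in time $\mathrm{poly}(n,2^t)$ needs $2^{t^{\Omega(1)}}$ copies. Near-exponential security gives the bound $2^{t^{2-o(1)}}$ in the abstract.

*Proof sketch.* We repeatedly expand a random table of nearly $t^2$ entries. At each step, half of the table specifies the tuples of the generator and the other half supplies many seeds. The result is a pseudorandom function $F$ on $\ell=t^{\Omega(1)}$ bits, and evaluating it takes few lookups in the original table.

By Theorem 1, the state $2^{-\ell/2}\sum_x(-1)^{F(x)}|x\rangle$ is $t$-doped. The corresponding state for a uniformly random function cannot be learned from $2^{\ell/2}$ copies. A learner therefore distinguishes $F$ from random. $\square$

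Replacing Theorem 1 by the lookup of [7], which uses $O(2^{b/2})$ $T$ gates and qubits, gives the same bound for Clifford circuits with $t$ $T$ gates.

### A matching learning algorithm

The exponent $2$ is attained by combining the compression step of [4] with an exhaustive search based on classical shadows [19].

> **Algorithm 1.** Set $r=\min(\kappa t,n)$ and $\zeta=\varepsilon^2/12$.
> 1. Estimate the correlation matrix, and find a Gaussian unitary $\hat G$ such that $\hat G^\dagger$ compresses $|\psi\rangle$ into the first $r$ modes up to error $\zeta$.
> 2. List a $\zeta$-net $\mathcal N$ of the $r$-mode reduced states of all $(t,\kappa)$-doped states.
> 3. Using random Clifford measurements, estimate $\operatorname{Tr}(\sigma\rho)$ within $\zeta$ for every $\sigma\in\mathcal N$. Here $\rho$ is the state of the first $r$ modes of $\hat G^\dagger|\psi\rangle$.
> 4. Let $\hat\sigma$ have the largest estimate. Return $\hat G$ and $\hat\sigma$, which describe $\hat G(\hat\sigma\otimes|0^{n-r}\rangle\langle0^{n-r}|)\hat G^\dagger$.

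**Theorem 3 (Learning with polynomially many copies).** *For $t\ge2$ and $\varepsilon\in(0,1)$, Algorithm 1 is an $\varepsilon$-learner for $(t,\kappa)$-doped states. It uses $\mathrm{poly}(n,t,1/\varepsilon)$ single-copy measurements and time $\mathrm{poly}(n,1/\varepsilon)+2^{O(t^2\log(t/\varepsilon))}$.*

The main point is that the reduced states in step 2 have $O(t^2)$ parameters, whatever the value of $n$.

### Testing the number of non-Gaussian gates

Compressibility into $t$ modes can be tested in polynomial time for every $t$ [4]. The states behind Theorem 2 show that this test cannot be extended to the number of gates.

**Theorem 4 (Hardness of testing the doping).** *Assume $\mathsf G(a)$. For every $\eta>0$ there is $c>0$ such that the following holds for all large $t$ and all $n\ge t$. Suppose an algorithm on $n$-mode states, with probability at least $2/3$ in each case,*

- *accepts every $(t,4)$-doped state, and*
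- *rejects every pure state whose squared overlap with each $(\lfloor 2^{t^c}\rfloor,4)$-doped state is below $1/2$.*

*Then it takes time greater than $2^{t^{2a-\eta}}$, regardless of the number of copies.*

For $a>1/2$, this bound is superpolynomial in $n$ already at $t=\log n$. At that value of $t$, the doped states themselves can be learned efficiently.

### Conclusions

Under near-exponential security of Goldreich's generator, the optimal time for learning $t$-doped Gaussian states from polynomially many copies is $2^{t^{2\pm o(1)}}$, at constant accuracy and up to a polynomial in $n$. The running time of [4] thus depends on taking far more copies than are statistically necessary.

Two questions remain. The constant $c$ in Theorem 2 is small and depends on the generator, so we do not know the optimal time between $2^{t^c}$ and $2^{O(t)}$ copies. Also, Theorem 1 leaves a polylogarithmic gap, and its exact Gaussian parameters come from an existence argument. Our reductions never need to compute them.

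---

# Supplementary Material

## I. Preliminaries

### A. Results used from the literature

We write $\|\cdot\|$ for the operator norm. The *corner* of an operator on $\mathbb C^q\otimes\mathbb C^d$ is its top-left $d\times d$ block.

**Fact A (Hamiltonian simulation [20]).** Let $U$ be a unitary on $\mathbb C^4\otimes\mathbb C^d$ with corner $B/15$, where $B$ is Hermitian, and let $0<\delta<1/2$. There is a unitary on $\mathbb C^q\otimes\mathbb C^d$, with $q$ an absolute constant, whose corner is within $\delta$ of $e^{iB}$ in operator norm. It is a product of $O(\log(1/\delta))$ uses of $U$ or $U^\dagger$, possibly controlled by an ancilla qubit, and of unitaries independent of $U$.

**Fact B (Poincaré–Miranda [21]).** Let $g_1,\dots,g_K$ be continuous real functions on a $K$-dimensional cube. Suppose each $g_j$ is positive on one of the two faces perpendicular to the $j$-th axis and negative on the other. Then the functions have a common zero.

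**Fact C (Compression [4]).** Let $|\psi\rangle$ be $(t,\kappa)$-doped and let $r=\min(\kappa t,n)$. With $\mathrm{poly}(n,1/\zeta)$ single-copy measurements and time, one can find a Gaussian unitary $\hat G$ with the following property. With probability at least $0.9$, the state $\hat G^\dagger|\psi\rangle$ is within trace distance $\zeta$ of $|\phi\rangle\otimes|0^{n-r}\rangle$ for some $|\phi\rangle$.

**Fact D (Classical shadows [19]).** Let $\mathcal N$ be a list of $r$-qubit states. Random Clifford measurements on $O(\zeta^{-2}\log(2|\mathcal N|))$ copies of $\rho$ give, with probability at least $0.9$, estimates of all $\operatorname{Tr}(\sigma\rho)$, $\sigma\in\mathcal N$, within $\zeta$. The processing takes time $\mathrm{poly}(|\mathcal N|,2^r,1/\zeta)$.

### B. Logical qubits and controlled reflections

For a unitary $E$ on the single-particle space of a register, let $\Gamma(E)$ be the number-conserving Gaussian unitary that applies $E$ to every fermion and fixes the vacuum. Then $\Gamma(EE')=\Gamma(E)\Gamma(E')$. If $|S\rangle$ has exactly the modes in $S$ occupied, then
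$$\langle S|\Gamma(E)|S\rangle=\det E_{S,S}.\tag{S1}$$

Each of our registers consists of consecutive modes, so $\Gamma(E)$ acts only on the qubits of that register. In particular, every single-qubit gate on a logical qubit is Gaussian.

For any two orthogonal single-particle vectors $u,v$, the gate $e^{i\pi\hat n_u\hat n_v}$ is a Gaussian conjugate of CZ. Hence a CNOT onto a logical qubit costs one CZ, whether the control is a logical qubit or the occupation of a mode. A logical Toffoli gate costs $O(1)$.

**Lemma 5 (Controlled reflections).** *Let $R=I-2\sum_{j=1}^hu_ju_j^\dagger$, with orthonormal $u_j$. Then $\Gamma(R)$, controlled by a logical qubit outside the register, costs $h$ CZ gates.*

*Proof.* We have $\Gamma(R)=\prod_je^{i\pi\hat n_{u_j}}$. Let $v$ be the mode occupied in the logical state $|1\rangle$. The controlled operation is $\prod_je^{i\pi\hat n_v\hat n_{u_j}}$. $\square$

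## II. Construction of the table lookup

By adding an unused input bit, we may assume that $b\ge2$ is even. Put $d=2^{b/2}$. Let $R_1,\dots,R_b$ be the matrices $X_1,\dots,X_{b/2},Z_1,\dots,Z_{b/2}$ on $\mathbb C^d=(\mathbb C^2)^{\otimes b/2}$. We regard them as single-particle reflections on $d$ modes, and set
$$M_x=R_1^{x_1}\cdots R_b^{x_b}.$$
These matrices are real and orthogonal, and the $M_x/\sqrt d$ form an orthonormal basis of the real $d\times d$ matrices. For $\theta\in\mathbb R^{d^2}$, define
$$H(\theta)=\frac1d\sum_x\theta_xM_x^T.$$
Then
$$\operatorname{Tr}\big(H(\theta)M_x\big)=\theta_x,\qquad\|H(\theta)\|\le\|H(\theta)\|_F=\frac{\|\theta\|_2}{\sqrt d}.\tag{S2}$$

### A. Storing the table in a bounded matrix

**Lemma 6.** *For every $f$ there is $\theta^0$ with $\|H(\theta^0)\|\le14$ such that $|\theta^0_x|=\pi/3$ when $f(x)=1$, and $|\theta^0_x|=2\pi/3$ when $f(x)=0$.*

*Proof.* Choose the signs of the $\theta_x^0$ independently and uniformly. For unit vectors $u,v\in\mathbb R^d$, orthonormality gives $\sum_x(u^TM_x^Tv)^2=d$. So $u^TH(\theta^0)v$ is a sum of random signs whose squared coefficients total at most $(2\pi/3)^2/d<4.4/d$. By Hoeffding's inequality, it exceeds $7$ with probability at most $e^{-49d/8.8}$.

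Take a $1/4$-net of the unit sphere with at most $9^d$ points. Since $81^de^{-49d/8.8}<1$, some choice of signs gives $u^TH(\theta^0)v\le7$ for all pairs of net points. The operator norm is at most twice this maximum. $\square$

Let $\mathcal Q$ be the cube of vectors $\theta$ with $|\theta_x-\theta_x^0|\le1/d$ for all $x$. By (S2), $\|H(\theta)\|\le15$ on $\mathcal Q$.

### B. Reading an entry as a determinant

**Lemma 7.** *There is a Gaussian state $|\Omega\rangle$ of $O(d)$ modes with the following property. For each $\theta\in\mathcal Q$, a circuit with $O(b^2d)$ CZ gates implements $\sum_x|x\rangle\langle x|\otimes V_x(\theta)$, where $V_x(\theta)$ is continuous in $\theta$ and*
$$\left|\langle\Omega|V_x(\theta)|\Omega\rangle-\frac{1+e^{i\theta_x}}2\right|\le\frac1{10d}.\tag{S3}$$

*Proof.* We first work with single-particle matrices. Let $A=H(\theta)/15$ and define the orthogonal matrix
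$$Y_x=\begin{pmatrix}A&\sqrt{I-AA^T}\\ \sqrt{I-A^TA}&-A^T\end{pmatrix}\begin{pmatrix}M_x&0\\0&I\end{pmatrix}.$$
Let $\mathsf h$ be the $2\times2$ Hadamard matrix. The unitary $U_x=(\mathsf h\otimes I)(Y_x\oplus Y_x^T)(\mathsf h\otimes I)$ has corner $B_x/15$, where
$$B_x=\tfrac12\big(H(\theta)M_x+M_x^TH(\theta)^T\big),\qquad\operatorname{Tr}B_x=\theta_x.$$

Apply Fact A with $\delta=1/(5d^2)$. This gives a $qd\times qd$ unitary $E_x$, continuous in $\theta$, whose corner $\bar E_x$ is within $\delta$ of $e^{iB_x}$. The determinant of a $d\times d$ matrix $C$ is the expectation of $C^{\otimes d}$ in the antisymmetric unit vector. By telescoping, it is $d$-Lipschitz on contractions. Therefore
$$|\det\bar E_x-e^{i\theta_x}|\le d\delta=\frac1{5d}.\tag{S4}$$

Next we count gates. The matrix $E_x$ is a product of unitaries independent of $x$ and of $O(\log(1/\delta))=O(b)$ factors $M_x^{\pm1}$, each acting on one block of $d$ modes. Indeed, the ancilla qubits in Fact A only label a constant number of such blocks.

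Factors independent of $x$ are implemented by Gaussian unitaries on $qd$ modes. Each $M_x^{\pm1}$ consists of $b$ reflections controlled by address qubits, and costs $bd/2$ CZ gates by Lemma 5. Thus $\sum_x|x\rangle\langle x|\otimes\Gamma(E_x)$ costs $O(b^2d)$ CZ gates.

Finally, add a logical flag qubit and $d$ reservoir modes. In $|\Omega\rangle$, the flag is in $|+\rangle$, the reservoir is full, and the $qd$ working modes are empty. Let $\Sigma$ exchange the reservoir with the first $d$ working modes, controlled by the flag. This is a controlled reflection and costs $d$ CZ gates. Set
$$V_x=\Sigma\,\Gamma(E_x)\,\Sigma.$$
When the flag is $0$, the working modes are empty and $V_x$ acts trivially. When it is $1$, the return amplitude is $\det\bar E_x$ by (S1). Hence $\langle\Omega|V_x|\Omega\rangle=(1+\det\bar E_x)/2$, and (S3) follows from (S4). $\square$

### C. Making the lookup exact

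*Proof of the upper bound in Theorem 1.* On $\mathcal Q$, consider the $d^2$ continuous functions
$$g_x(\theta)=|\langle\Omega|V_x(\theta)|\Omega\rangle|-\cos(\theta_x^0/2).$$
On this cube, $\theta_x$ has constant sign and $|\theta_x|\in[\pi/3-1/2,\,2\pi/3+1/2]$. In this range, $|1+e^{i\theta_x}|/2=\cos(\theta_x/2)$ is monotone, with slope of magnitude greater than $1/8$.

On the two faces $\theta_x=\theta_x^0\pm1/d$, the difference $\cos(\theta_x/2)-\cos(\theta_x^0/2)$ therefore has opposite signs and magnitude at least $1/(8d)$. By (S3), $g_x$ is within $1/(10d)$ of this difference, so it has the same signs. Fact B gives $\theta\in\mathcal Q$ such that, simultaneously for all $x$,
$$|\langle\Omega|V_x(\theta)|\Omega\rangle|=\cos\varphi_x,\qquad\varphi_x=\begin{cases}\pi/6&f(x)=1,\\ \pi/3&f(x)=0.\end{cases}$$
Fix this $\theta$.

The reflection $R_\Omega=I-2|\Omega\rangle\langle\Omega|$ costs $O(d)$ CZ gates and auxiliary modes. To implement it, apply a Hadamard gate to the flag, and copy the occupations of the reservoir and working modes into clean logical qubits. Apply a multiply controlled sign with $O(d)$ Toffoli gates, and undo the earlier steps.

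As in amplitude amplification [22], $Q_x=V_xR_\Omega V_x^\dagger R_\Omega$ rotates the plane spanned by $|\Omega\rangle$ and $V_x|\Omega\rangle$ through the angle $2\varphi_x$. This does not depend on the phase of their overlap. So $Q_x^3$ rotates through $\pi$ if $f(x)=1$, and through $2\pi$ if $f(x)=0$:
$$Q_x^3|\Omega\rangle=(-1)^{f(x)}|\Omega\rangle.$$

The operation $\sum_x|x\rangle\langle x|\otimes Q_x^3$ uses six reflections $R_\Omega$ and six calls to the circuit of Lemma 7 or its inverse. A Gaussian unitary prepares $|\Omega\rangle$ and the clean logical qubits from the vacuum, and its inverse restores the vacuum at the end. The total is $O(b^2d)$ CZ gates and $O(d)$ auxiliary modes. $\square$

## III. Counting doped states

### A. A net for reduced states

**Lemma 8.** *Let $r,t\ge1$, $p=r+\kappa t$ and $0<\zeta<1/2$. There is a list $\mathcal N$ of $2^{O(p^2\log(p/\zeta))}$ states on $r$ qubits, computable in time $2^{O(p^2\log(p/\zeta))}$, with the following property. For every $n\ge r$ and every $(t,\kappa)$-doped state on $n$ modes, the reduced state on the first $r$ qubits is within trace distance $\zeta$ of a member of $\mathcal N$.*

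*Proof.* We may append empty modes so that $n\ge p$. As in [4], commute the Gaussian unitaries through the other gates. The state becomes $\tilde W_t\cdots\tilde W_1|g\rangle$, where $|g\rangle$ is Gaussian. Each $\tilde W_i$ lies in the algebra generated by $\kappa$ operators $\sum_\mu v_\mu\gamma_\mu$ with orthonormal real vectors $v$.

There are at most $\kappa t$ such vectors in total. So some orthogonal transformation fixes the first $2r$ coordinates and moves all of the vectors into the first $2p$ coordinates. Its Gaussian unitary commutes with every operator on the first $r$ qubits, and leaves their reduced state unchanged. We may therefore assume that every $\tilde W_i$ acts on the first $p$ qubits.

The reduced state of $|g\rangle$ on these qubits is a mixed Gaussian state [23]. It has the form
$$G\Big(\bigotimes_{j=1}^p\tfrac12(I+\lambda_jZ)\Big)G^\dagger,\qquad\lambda_j\in[-1,1].$$
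By Givens elimination, $G$ is a product of $O(p^2)$ rotations $e^{\alpha\gamma_\mu\gamma_\nu/2}$ in a fixed sequence of planes. Similarly, each $\tilde W_i$ is the conjugate of a unitary $e^{iK_i}$, by $O(p)$ such rotations, where $K_i$ lies in the algebra of $\gamma_1,\dots,\gamma_\kappa$ and $\|K_i\|\le\pi$.

The reduced state on $r$ qubits is thus a function of $O(p^2)$ bounded real parameters, and it is $O(1)$-Lipschitz in each of them. Rounding the parameters to a grid of spacing $\Theta(\zeta/p^2)$ gives the list. Each member can be computed in time $2^{O(p)}\mathrm{polylog}(1/\zeta)$. $\square$

### B. Random phase states

For $f:\{0,1\}^\ell\to\{0,1\}$ and $L=2^\ell$, let
$$|\Phi_f\rangle=\frac1{\sqrt L}\sum_x(-1)^{f(x)}|x\rangle .$$
This state occupies $\ell$ logical qubits in the first $2\ell$ modes. Any further modes are empty.

**Lemma 9.** *For uniformly random $f$, the following hold as $\ell\to\infty$, uniformly in the number of modes.*

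*(a) There is $c_\kappa>0$ such that, with probability $1-o(1)$, the squared overlap of $|\Phi_f\rangle$ with every $(s,\kappa)$-doped state with $s\le c_\kappa\sqrt{L/\ell}$ is below $1/2$.*

*(b) If a procedure measures $N\le\sqrt L$ copies of $|\Phi_f\rangle$ and outputs a classical description of a state $\rho$, then $\mathbb E\langle\Phi_f|\rho|\Phi_f\rangle=o(1)$.*

*Proof.* For a fixed unit vector $v$, apply Hoeffding's inequality to the real and imaginary parts of $\langle v|\Phi_f\rangle$. This gives $\Pr[|\langle v|\Phi_f\rangle|^2\ge\lambda]\le4e^{-\lambda L/4}$.

Let $\Pi$ project onto the $L$-dimensional span of the phase states. For a fixed state $\rho$, the operator $\Pi\rho\Pi$ has rank at most $L$ and trace at most one. A union bound over its eigenvectors gives
$$\Pr\big[\langle\Phi_f|\rho|\Phi_f\rangle\ge\lambda\big]\le4Le^{-\lambda L/4}.\tag{S5}$$

(a) Take $s=\lfloor c_\kappa\sqrt{L/\ell}\rfloor$, and apply Lemma 8 with $r=2\ell$, $t=s$ and $\zeta=1/4$. A doped state with squared overlap at least $1/2$ yields $\sigma\in\mathcal N$ with $\langle\Phi_f|\sigma|\Phi_f\rangle\ge1/4$. By (S5), this has probability at most
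$$2^{O((s+\ell)^2\log(s+\ell))}\cdot4Le^{-L/16},$$
which is $o(1)$ when $c_\kappa$ is small enough.

(b) The procedure is a POVM $\{\Lambda_y\}$ together with hypotheses $\rho_y$. For every $f$, outcome $y$ has probability at most $\operatorname{Tr}(\Lambda_y\Pi^{\otimes N})$. These numbers do not depend on $f$ and sum to $L^N$. By (S5), the expected overlap is at most
$$\lambda+L^N\cdot4Le^{-\lambda L/4}.$$
Take $\lambda=L^{-1/4}$. $\square$

*Proof of the lower bound in Theorem 1.* The logical state $|+\rangle^{\otimes b}$ is Gaussian. A lookup circuit with $s$ non-Gaussian gates therefore makes $|\Phi_f\rangle$ an $(s,\kappa)$-doped state. Apply Lemma 9(a) with $\ell=b$. $\square$

## IV. Pseudorandomness and the time lower bounds

### A. A pseudorandom function that reads little of its key

**Lemma 10.** *Assume $\mathsf G(a)$, and let $0<\beta\le\min(\tau/4,a/8)$. There is $c_0>0$ such that, for all large $b$, there are an integer $\ell\in[2^{c_0b},2^{\beta b}]$ and a random function $F:\{0,1\}^\ell\to\{0,1\}$ with two properties.*

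*(a) Every realization of $F$ has a Boolean circuit with at most $2^{3\beta b}$ gates, each an arbitrary function of at most $b$ bits.*

*(b) Quantum circuits of size $S$, where $\log S\le2^{(1-2\beta)ab}$, distinguish the truth table of $F$ from a uniform string with advantage $o(1)$.*

*Proof.* **Parameters.** Set
$$b_0=b,\qquad h_j=\lfloor\beta b_j\rfloor,\qquad b_{j+1}=b_j-1+h_j,\qquad m_j=2^{b_j-1-h_j}.$$
For large $b$, we have $(1+\beta/2)b_j\le b_{j+1}\le2b_j$ and $m_j\ge2^{3b_j/4}$. Let
$$J=\left\lfloor\frac{\beta b}{2\log(k+1)}\right\rfloor,\qquad\ell=b_J,\qquad w=(k+2)\ell.$$
Then $(k+1)^J\le2^{\beta b/2}$ and $\ell\le2^{\beta b/2}b$, so $\ell\le w\le2^{\beta b}$ for large $b$. Also $\ell\ge b(1+\beta/2)^J\ge2^{c_0b}$ for a constant $c_0>0$.

**Construction.** A table $T_j$ of level $j$ has $2^{b_j}$ words of $w$ bits. We expand it into a table of level $j+1$ by reading its two halves differently.

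- The first half consists of words $T_j(0,e)$, with $e\in\{0,1\}^{b_j-1}$. Reduce each word modulo $m_j(m_j-1)\cdots(m_j-k+1)$, and decode the result as a tuple $S_e$ of $k$ distinct elements of $[m_j]$.
- The second half consists of words $T_j(1,u,i)$, with $u\in\{0,1\}^{h_j}$ and $i\in[m_j]$.

For $S_e=(i_1,\dots,i_k)$, define
$$T_{j+1}(u,e)=P\big(T_j(1,u,i_1),\dots,T_j(1,u,i_k)\big),$$
where $P$ is applied separately in each of the $w$ bit positions. Choose $T_0$ uniformly, and let $F(x)$ be the first bit of $T_J(x)$.

**Proof of (a).** One word of $T_{j+1}$ is computed from $k+1$ words of $T_j$ with $O(w^2)$ two-bit gates. Unrolling the recursion, $F(x)$ needs $(k+1)^J$ words of $T_0$ and $O((k+1)^Jw^2)$ two-bit gates. Reading a word of $T_0$ takes $w$ gates, each a function of the $b$ address bits. The total is $O(2^{5\beta b/2})$, which is at most $2^{3\beta b}$ for large $b$.

**Proof of (b).** Let $\mathcal H_j$ be the distribution of $T_J$ obtained by drawing $T_j$ uniformly and performing the remaining expansions. Then $\mathcal H_0$ is the real distribution and $\mathcal H_J$ is uniform. We compare $\mathcal H_j$ with $\mathcal H_{j+1}$.

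When $T_j$ is uniform, its tuples are independent of its second half. Their joint distribution is within total variation distance $2^{b_j}m_j^k2^{-w}\le2^{-\ell}$ of uniform. Their number is $m_j2^{h_j}\le m_j^{1+\tau}$.

Each choice of $u$ and a bit position gives an independent uniform seed of length $m_j$. The table $T_{j+1}$ lists the outputs of the generator on these $2^{h_j}w$ seeds, all with the same tuples. Replace the outputs by uniform strings, one seed at a time.

A distinguisher for one replacement gives a distinguisher for the generator. It takes the tuples and the labels for that seed from its challenge, discarding any surplus. It generates the other strings itself, and then performs the later expansions. Its size is $S+2^{O(\ell)}$. For large $b$, this is at most $2^{m_j^a}$, because
$$m_j^a\ge2^{a((1-\beta)b-1)},\qquad\log S\le2^{(1-2\beta)ab},\qquad\ell\le2^{ab/8}.$$
By $\mathsf G(a)$, the advantage between $\mathcal H_j$ and $\mathcal H_{j+1}$ is at most
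$$2^{-\ell}+2^{h_j}w\,m_j^{-\tau}\le2^{-\ell}+2^{2\beta b_j-3\tau b_j/4}\le2^{-\ell}+2^{-\tau b/4}.$$
The sum over the $J=O(b)$ levels is $o(1)$. $\square$

### B. The hard family of doped states

**Proposition 11.** *Assume $\mathsf G(a)$ and let $0<\eta<a$. There is $c>0$ such that, for all large $t$, there are $\ell\in[t^{2c},t^\eta]$ and a random function $F$ on $\{0,1\}^\ell$ with two properties.*

*(a) For every $n\ge t$ and every realization of $F$, the $n$-mode state $|\Phi_F\rangle$ is $(t,4)$-doped.*

*(b) Quantum circuits of size $2^{t^{2a-\eta/2}}$ distinguish the truth table of $F$ from uniform with advantage $o(1)$.*

*Proof.* Apply Lemma 10 with
$$\beta=\min\Big(\frac\tau4,\frac\eta{50}\Big),\qquad b=\left\lfloor\frac{2\log t}{1+8\beta}\right\rfloor.$$
For large $t$, we have $\log t\le b\le2\log t$. So $t^{c_0}\le\ell\le t^{2\beta}\le t^\eta$, and we take $c=c_0/2$. Part (b) follows from
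$$2^{(1-2\beta)ab}\ge\tfrac12\,t^{2a(1-2\beta)/(1+8\beta)}\ge\tfrac12\,t^{2a-20\beta}\ge t^{2a-\eta/2}.$$

For (a), let $g$ be a gate of the circuit in Lemma 10(a). Apply Theorem 1 to the function $(y,z)\mapsto z\,g(y)$, and conjugate by a Hadamard gate on $z$. This implements $|y,z\rangle\mapsto|y,z\oplus g(y)\rangle$ exactly, with $O(b^22^{b/2})$ CZ gates. The auxiliary modes can be reused.

Start from the logical state $|+\rangle^{\otimes\ell}$. Compute each gate into a fresh logical qubit, apply $Z$ to the output, and uncompute. Then empty the work modes by a Gaussian unitary. The result is exactly $|\Phi_F\rangle$.

This uses $O(2^{3\beta b}b^22^{b/2})$ CZ gates and $O(\ell+2^{3\beta b}+2^{b/2})$ modes. For large $t$, both numbers are at most $2^{(1/2+4\beta)b}\le t$. $\square$

### C. Proofs of Theorems 2 and 4

It suffices to treat $\eta<a$. Take $c$, $\ell$ and $F$ from Proposition 11, and put $L=2^\ell$. Since $\ell\ge t^{2c}$, we have $2^{t^c}\le L^{1/3}$ for large $t$.

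Given a truth table $f$ as input, an ordinary quantum circuit prepares $|\Phi_f\rangle$ exactly with $O(\ell L)$ gates. It applies one multiply controlled sign for each entry of the table. Running this circuit backwards measures the projector onto $|\Phi_f\rangle$.

Consider any algorithm with time $S\le2^{t^{2a-\eta}}$. It receives at most $S$ input qubits. Supplying its copies, running it and making one such projective measurement takes size
$$O(\ell LS)\le2^{t^{2a-\eta/2}}\tag{S6}$$
for large $t$, since $\ell\le t^\eta$ and $\eta<2a-\eta$.

*Proof of Theorem 2.* Suppose an $\varepsilon$-learner has time $S\le2^{t^{2a-\eta}}$ and uses at most $2^{t^c}$ copies. Given $f$, run it on copies of $|\Phi_f\rangle$ and prepare its hypothesis $\rho$. Measure the projector onto $|\Phi_f\rangle$, and accept if the projection succeeds. The acceptance probability is $\mathbb E\langle\Phi_f|\rho|\Phi_f\rangle$.

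If $f=F$, the state is $(t,4)$-doped, so this probability is at least $\tfrac23(1-\varepsilon)$. If $f$ is uniform, it is $o(1)$ by Lemma 9(b). Together with (S6), this contradicts Proposition 11(b). $\square$

*Proof of Theorem 4.* Suppose a tester has time $S\le2^{t^{2a-\eta}}$, and run it on copies of $|\Phi_f\rangle$. If $f=F$, it accepts with probability at least $2/3$.

If $f$ is uniform, Lemma 9(a) shows that $|\Phi_f\rangle$ meets the rejection condition with probability $1-o(1)$, because $2^{t^c}\le L^{1/3}$. The tester then accepts with probability at most $1/3+o(1)$. Together with (S6), this contradicts Proposition 11(b). $\square$

## V. Analysis of the learning algorithm

*Proof of Theorem 3.* Implement steps 1, 2 and 3 of Algorithm 1 by Fact C, Lemma 8 and Fact D. Both statistical steps succeed with probability at least $0.8$, and we condition on this event. Let $|\phi\rangle$ be the state in Fact C. The reduced state $\rho$ is within trace distance $\zeta$ of $|\phi\rangle$.

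The state $\hat G^\dagger|\psi\rangle$ is itself $(t,\kappa)$-doped, so some $\sigma\in\mathcal N$ is within $\zeta$ of $\rho$. Hence $\langle\phi|\sigma|\phi\rangle\ge1-2\zeta$ and $\operatorname{Tr}(\sigma\rho)\ge1-3\zeta$. The selected state then satisfies
$$\operatorname{Tr}(\hat\sigma\rho)\ge1-5\zeta,\qquad\langle\phi|\hat\sigma|\phi\rangle\ge1-6\zeta.$$
By the Fuchs–van de Graaf inequality and the triangle inequality, the output is within trace distance $\sqrt{6\zeta}+\zeta\le\varepsilon$ of $|\psi\rangle$.

In Lemma 8 we have $p\le2\kappa t$, so $\log|\mathcal N|=O(t^2\log(t/\varepsilon))$. Step 1 uses $\mathrm{poly}(n,1/\varepsilon)$ copies, and step 3 uses $O(t^2\varepsilon^{-4}\log(t/\varepsilon))$. Applying $\hat G^\dagger$ takes $O(n^2)$ gates per copy. Listing the net, computing the estimates and preparing $\hat\sigma$ take time $2^{O(t^2\log(t/\varepsilon))}$. The total time is $\mathrm{poly}(n,1/\varepsilon)+2^{O(t^2\log(t/\varepsilon))}$. $\square$
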